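# When Is a Newton Method for Portfolio Management Universal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of the Online Newton Step portfolio algorithm of Agarwal, Hazan, Kale and Schapire for all values of its parameters $\beta$ and $\delta$. They act only through the step size $\gamma=\delta(1+1/\beta)-1$. For $n$ stocks and $T$ periods, the regret is $(\frac{(n-1)\gamma}{2}+o(1))\log T$ when $\gamma$ is at least an explicit threshold $\gamma^*>1$, which depends on the market variability. Otherwise it is linear. The parameters reported in the original experiments give $\gamma=-3/4$. With them the algorithm follows the loser and has asymptotically the largest regret possible. We then consider all algorithms that accumulate quadratic models of the log return, with arbitrary curvature matrices. With a fixed smooth regularizer, none improves on the leading constant of Online Newton Step at $\gamma^*$. On unrestricted markets the best regret in the whole class is $T^{1/3}$, up to a logarithmic factor.

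## 1. Introduction

In universal portfolio management, an investor redistributes her wealth among $n$ stocks in each of $T$ periods, and the prices may be chosen by an adversary. Her *regret* is the amount by which her log wealth falls short of that of the best constant-rebalanced portfolio (CRP). A strategy is *universal* if its worst-case regret is sublinear. Cover (1991) gave a strategy with logarithmic regret, and Cover and Ordentlich (1996) obtained the leading term $\frac{n-1}{2}\log T$.

These strategies are expensive to compute. The Online Newton Step (ONS) of Agarwal et al. (2006) is cheap, because it replaces each log return by a quadratic model and stores only the sum of the models. If the price relatives of each period are within a factor $1/\alpha$ of each other, a suitable tuning has regret $O(\frac n\alpha\log T)$ (Hazan et al., 2007; Orabona, 2019). However, Agarwal et al. prove their bounds for small $\beta$ and $\delta=1$, while their experiments use $\beta=1$ and the heuristic value $\delta=1/8$. We ask what $\delta$ does, and which tunings are universal at all.

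The answer has three regimes (Theorem 1). Large step sizes give logarithmic regret, and we find its leading constant. Smaller nonnegative step sizes give linear regret. These include the exact Newton step $\beta=\delta=1$, however close $\alpha$ is to 1. Negative step sizes move wealth toward the stocks that have just lost, and the experimental tuning is of this kind. Although ONS is classified as a follow-the-winner strategy (Li & Hoi, 2014), this tuning belongs with contrarian heuristics such as that of Borodin et al. (2004).

The dependence on $\alpha$ has since been removed by Luo et al. (2018), Zimmert et al. (2022), Mhammedi and Rakhlin (2022) and Jézéquel et al. (2022). Recently Jouanne et al. (2026) obtained regret $O(n\log T)$ at a cost per period independent of $T$. All of these algorithms restart, discount old models, or keep past prices. We show that some such departure from ONS is necessary. If quadratic models are only ever added up, no choice of curvature improves the leading constant of critically tuned ONS (Theorem 6). Without a bound on $\alpha$, no choice of curvature and regularizer gets below order $T^{1/3}$, and this exponent is attained (Theorem 7).

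The closest earlier lower bounds concern other algorithms or other losses. Orseau et al. (2017) show that two first-order methods fail on unrestricted markets. Kamijima and Ito (2024) show that ONS can have linear regret when the losses need not be exp-concave. Zimmert et al. (2022) prove a lower bound for the log-barrier regularized leader on the true losses. From them we borrow the ideas of steering an algorithm with small price moves and of bounding its regret below by its stability terms. Our main new tool is a converse to the usual analysis of ONS: the models of a universal algorithm *must*, in total, lie nearly above the log returns (Lemma 3).

## 2. Notation and Preliminaries

Let $n\ge2$. Let $S$ be the simplex with vertices $e_1,\dots,e_n$, and let $V=\{v:\mathbf 1\cdot v=0\}$. Norms are Euclidean. Interiors and balls are taken in the affine hull of $S$. On day $t$ the investor holds $p_t\in S$ and then sees a nonzero price relative vector $r_t\ge0$. The market has *variability* $\alpha\in[0,1)$ if $\min_jr_t(j)\ge\alpha\max_jr_t(j)$ for all $t$. Define

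$$\nabla_t=\frac{r_t}{p_t\cdot r_t},\qquad x_t(u)=\nabla_t\cdot u-1,\qquad \mathrm{Regret}_t(u)=\sum_{s\le t}\log(1+x_s(u)).$$

We write $\Lambda=\Lambda_T(\alpha)$ for the supremum of $\mathrm{Regret}_T(u)$ over all $u\in S$ and all markets of variability $\alpha$. Days with $r_t=\mathbf 1$ add no regret, so $\mathrm{Regret}_t(u)\le\Lambda$ for every $t\le T$. Our algorithms are deterministic, so a market may be constructed in response to their portfolios.

We will need the function

$$\psi(x)=x-\log(1+x)=x^2\int_0^1\frac{y}{1+xy}\,dy. \tag{1}$$

For $\alpha>0$, put $G=1/\alpha-1$, so that $\alpha-1\le x_t(u)\le G$. The *critical step size* is

$$\gamma^*=\frac{G^2}{2\psi(G)}.$$

By (1), $1<\gamma^*\le1/\alpha$. Also $\gamma^*\sim1/(2\alpha)$ as $\alpha\to0$.

**Newton methods.** Figure 1 defines the class of algorithms we study. The regularizer $R:S\to(-\infty,\infty]$ is any proper, lower semicontinuous, strictly convex function.

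> Set $F_0=R$. On day $t$:
>
> - Play $p_t=\arg\min_SF_{t-1}$ and observe $r_t$.
> - Choose a matrix $H_t\succeq0$ as any function of $r_1,\dots,r_t$, $\alpha$ and $T$.
> - Set $B_t(u)=\frac12(u-p_t)^\top H_t(u-p_t)$ and $F_t=F_{t-1}-x_t+B_t$.

*Figure 1. A Newton method.*

Write

$$K_t=\sum_{s\le t}H_s,\qquad P_t=\sum_{s\le t}B_s,\qquad \Psi_t(u)=\sum_{s\le t}\psi(x_s(u)).$$

Let $D_t=F_t-\min F_t$ and $d_t=\min F_{t-1}-\min F_t$. Then $D_t\ge0$ and $D_t(p_{t+1})=0$. Also $d_t\ge0$, since $F_t(p_t)=F_{t-1}(p_t)$. Whenever $R(u)<\infty$, the definitions give

$$x_t(u)=d_t+B_t(u)+D_{t-1}(u)-D_t(u). \tag{2}$$

Summing yields a form of the standard regret equality for the regularized leader (see Orabona, 2019):

$$\mathrm{Regret}_t(u)=\sum_{s\le t}d_s+P_t(u)-\Psi_t(u)+D_0(u)-D_t(u). \tag{3}$$

**Steering.** A *push* toward $u\ne p_t$ of size $h\le1/4$ is a day with

$$r_t=\mathbf 1+h\big(v-(v\cdot p_t)\mathbf 1\big),\qquad v=\frac{u-p_t}{\|u-p_t\|}.$$

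On such a day $x_t(w)=h\,v\cdot(w-p_t)$ for all $w\in S$. Thus $x_t(u)=h\|u-p_t\|$ and $|x_t(w)|\le\sqrt2h$, and the variability is at least $1-3h$.

To *steer to within $\zeta$ of $u$* is to push until the algorithm's next portfolio is within distance $\zeta$ of $u$. Each push adds at least $h\zeta/2$ to the regret against $u$. So if steering starts after day $t$ and $\mathrm{Regret}_t(u)\ge-Z$, it lasts at most

$$m=\frac{2(\Lambda+Z)}{h\zeta} \tag{4}$$

days, provided that $t+m+1\le T$.

Finally, we use Lemma 5 of Agarwal et al. (2006). It states that if $Q_0\succ0$ and $Q_t=Q_0+\sum_{s\le t}y_sy_s^\top$, then

$$\sum_{t\le T}y_t^\top Q_t^{-1}y_t\le\log\frac{\det Q_T}{\det Q_0}. \tag{5}$$

## 3. Online Newton Step

Figure 2 restates the algorithm of Agarwal et al. Their smoothing parameter $\eta$ is set to zero, as it is in their logarithmic bound and in their experiments.

> Let $A_t=I+\sum_{s\le t}\nabla_s\nabla_s^\top$ and $q_t=\delta\,(1+\frac1\beta)\,A_t^{-1}\sum_{s\le t}\nabla_s$.
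>
> On day $t+1$, play $p_{t+1}=\arg\min_{u\in S}(u-q_t)^\top A_t(u-q_t)$.

*Figure 2. ONS with parameters $\beta>0$ and $\delta$.*

**Theorem 1.** *Fix $n$, $\alpha\in(0,1)$, $\beta$ and $\delta$, and let $\gamma=\delta(1+1/\beta)-1$. As $T\to\infty$, ONS behaves as follows.*

1. *If $\gamma<0$, then $p_{t+1}\cdot r_t\le p_t\cdot r_t$ on every day of every market, and*
$$\Lambda=(1-o(1))\,T\log(1/\alpha).$$
2. *If $0\le\gamma<\gamma^*$, then $\Lambda=\Theta(T)$.*
3. *If $\gamma\ge\gamma^*$, then*
$$\Big(\frac{(n-1)\gamma}{2}-o(1)\Big)\log T\ \le\ \Lambda\ \le\ \frac{(n-1)\gamma}{2}\log(1+G^2T)+\frac1{2\gamma}.$$

No strategy has regret above $T\log(1/\alpha)$, so the first regime is as bad as possible. Its contrarian behavior can be checked by hand. For $\beta=1$, $\delta=1/8$ and $r_1=(\frac12,1)$, Figure 2 gives $p_1=(\frac12,\frac12)$ and $p_2=(\frac{31}{44},\frac{13}{44})$.

The upper bound in Part 3 is the usual analysis with exact constants. The new content is that neither its condition nor its leading term can be improved.

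**Lemma 2.** *The portfolio $p_{t+1}$ minimizes over $S$ the function*

$$\Phi_t(u)=\tfrac12\|u\|^2+\sum_{s\le t}\big[\tfrac12x_s(u)^2-\gamma x_s(u)\big].$$

*Hence for $\gamma>0$, ONS is the Newton method with $R(u)=\|u\|^2/(2\gamma)$ and $H_t=\nabla_t\nabla_t^\top/\gamma$.*

*Proof.* Up to a constant, half the objective in Figure 2 is $\frac12u^\top A_tu-(1+\gamma)\sum_s\nabla_s\cdot u$. Substitute $\nabla_s\cdot u=1+x_s(u)$. □

The lower bounds rest on three lemmas about arbitrary Newton methods on markets of variability $\alpha\in(0,1)$. They are proved in Section 3.1. Until Section 4.2, implied constants may depend on $n$, $\alpha$ and the fixed parameters of the method. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

**Lemma 3.** *There is a constant $C=C(n,\alpha)$, and for each sufficiently small $\zeta>0$ there is $c_\zeta>0$, such that the following holds. If $t+\Lambda+1\le c_\zeta T$, then on every market and for every $u\in S$,*

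$$P_t(u)\le\Psi_t(u)+C(\zeta t+\Lambda).$$

We apply this to the market of Figure 3. It keeps the algorithm near stock 1, while every other stock alternates between a large jump and a slow decline.

> Let $b(j)=\varepsilon^2$ for $j\ge2$ and $b(1)=1-(n-1)\varepsilon^2$. A pointer $j$ cycles through $2,\dots,n$. On day $t$:
>
> - If $\|p_t-b\|>\varepsilon^2/2$, *push* toward $b$ with size $\varepsilon$.
> - Otherwise, if $p_t(j)>\varepsilon^2$, stock $j$ *dips*: $r_t=\mathbf 1-\varepsilon e_j$.
> - Otherwise stock $j$ *jumps*: $r_t=\alpha\mathbf 1+(1-\alpha)e_j$, and the pointer advances.

*Figure 3. The market $\mathcal M_\varepsilon$, for small $\varepsilon>0$.*

Given a day $t\le T$ and a stock $j\ge2$, let $k$ be the number of jumps of stock $j$ in the first $t$ days. The letter $E$ denotes any quantity of absolute value at most $O(\varepsilon k)+O_\varepsilon(\Lambda+1)$.

**Lemma 4.** *In $\mathcal M_\varepsilon$ we have $0\le x_t(b)\le2\varepsilon$ and $\varepsilon^2t=E$. Moreover, for $f=\psi$ and for $f(x)=x^2$,*

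$$\sum_{s\le t}f(x_s(e_j))=kf(G)+E,\qquad\sum_{s\le t}f(x_s(e_1))=E.$$

**Lemma 5.** *Let $R$ be independent of $T$, and finite and $C^2$ on the interior of $S$. Consider a sequence of horizons along which $\Lambda=O(\log T)$, and fix $\kappa>0$. Suppose that for each small $\varepsilon$ and all large $T$, the market $\mathcal M_\varepsilon$ satisfies*

$$P_t(e_j)\le\kappa k+E,\qquad P_t(e_1)\le E$$

*for all $j\ge2$ and $t\le T/\log T$. Then along this sequence*

$$\Lambda\ge\Big(\frac{(n-1)G^2}{4\kappa}-o(1)\Big)\log T.$$

*Proof.* **(Theorem 1)**

**Part 1.** Let $x=x_t(p_{t+1})$. Since $\Phi_t(p_{t+1})\le\Phi_t(p_t)=\Phi_{t-1}(p_t)\le\Phi_{t-1}(p_{t+1})$, we have $\frac12x^2-\gamma x\le0$. For $\gamma<0$ this forces $x\le0$, which is the first assertion.

Now take $r_t=r=(\alpha,1,\dots,1)$ every day. Then $p_t\cdot r$ decreases to a limit $y\ge\alpha$. So $\Phi_t/t$ converges uniformly on $S$ to

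$$\varphi(u)=\tfrac12z^2-\gamma z,\qquad\text{where } z=\frac{u\cdot r}{y}-1.$$

It follows that $\min\varphi=\lim\varphi(p_{t+1})=0$. If $y>\alpha$, some $u\in S$ has $z$ slightly negative, and then $\varphi(u)<0$. Hence $y=\alpha$, and the regret against stock 2 is $(1-o(1))T\log(1/\alpha)$.

**Part 2.** If $\gamma=0$, Lemma 2 and induction show that every $p_t$ is uniform. The constant market above then gives linear regret.

Let $0<\gamma<\gamma^*$, so that $\Delta=G^2/(2\gamma)-\psi(G)$ is positive. Take $\zeta=\varepsilon^2$ and $t=\lfloor c_\zeta T/2\rfloor$. We may assume $\Lambda+1\le c_\zeta T/2$, since otherwise we are done. In $\mathcal M_\varepsilon$, Lemma 4 gives

$$P_t(e_j)-\Psi_t(e_j)=\Delta k+E.$$

By Lemma 3 and $\varepsilon^2t=E$, the left side is at most $E$. Thus $\Delta k\le O(\varepsilon k)+O_\varepsilon(\Lambda+1)$. For a small enough fixed $\varepsilon$, this gives $k=O_\varepsilon(\Lambda+1)$, and then $t=O_\varepsilon(\Lambda+1)$. So $\Lambda=\Omega(T)$.

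**Part 3.** By (1), $\psi(x)/x^2$ is decreasing. Hence $\psi(x)\ge x^2/(2\gamma^*)$ for $-1<x\le G$, and so $P_T\le\Psi_T$.

Let $g_t$ be the orthogonal projection of $\nabla_t$ on $V$. The entries of $\nabla_t$ lie in an interval of length $G$, so $\|g_t\|^2\le nG^2/4\le(n-1)G^2$. Put $Q_t=I+\sum_{s\le t}g_sg_s^\top$, acting on $V$. Since $p_t$ minimizes $F_{t-1}$, for $p_t+v\in S$ we have

$$F_t(p_t+v)-F_t(p_t)\ge-g_t\cdot v+\frac{v^\top Q_tv}{2\gamma}.$$

Therefore $d_t\le\frac\gamma2g_t^\top Q_t^{-1}g_t$. The trace of $Q_T$ gives $\det Q_T\le(1+G^2T)^{n-1}$, and $D_0\le1/(2\gamma)$. The upper bound now follows from (3) and (5).

In particular $\Lambda=O(\log T)$. By Lemma 4, the hypothesis of Lemma 5 holds with $\kappa=G^2/(2\gamma)$, which gives the lower bound. □

### 3.1. Proofs of the Lemmas

*Proof.* **(Lemma 3)** After day $t$, steer to within $\zeta$ of $u$ with pushes of size $\zeta^2$. We have $\mathrm{Regret}_t(u)\ge-t\log(1/\alpha)$. By (4), if $c_\zeta$ is small enough, steering ends before day $T$, after

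$$m\le2\big(\Lambda+t\log(1/\alpha)\big)/\zeta^3$$

days. Let $u'=p_{t+m+1}$. Then $D_{t+m}(u')=0$, and each push adds at most $2\zeta^4$ to $\Psi(u')$. So (3) gives

$$\Lambda\ge P_t(u')-\Psi_t(u')-2\zeta^4m.$$

The function $\Psi_t$ and its Lipschitz constant on $S$ are both $O(t)$. Hence

$$P_t(u')\le\Psi_t(u)+O(\zeta t+\Lambda).$$

Next, $P_t$ is a nonnegative polynomial of degree at most two. By equivalence of norms on such polynomials, its Lipschitz constant on $S$ is at most $C_n\max_SP_t$, where $C_n$ depends only on $n$. Thus for every $u\in S$,

$$P_t(u)\le\Psi_t(u)+O(\zeta t+\Lambda)+C_n\zeta\max_SP_t.$$

When $C_n\zeta\le1/2$, maximizing over $u$ shows that $\max_SP_t=O(t+\Lambda)$. Substituting this back proves the lemma. □

*Proof.* **(Lemma 4)** When stock $i$ dips or jumps we have, respectively,

$$x_s(u)=\frac{\varepsilon\,(p_s(i)-u(i))}{1-\varepsilon p_s(i)},\qquad x_s(u)=\frac{G\,(u(i)-p_s(i))}{1+Gp_s(i)}. \tag{6}$$

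So $0\le x_s(b)\le2\varepsilon$ on all three kinds of day. The regret against $b$ never decreases, and a push adds at least $\varepsilon^3/4$ to it. Hence there are $O_\varepsilon(\Lambda)$ pushes.

Now consider the regret against $e_1$. A dip adds at least $\varepsilon^3$, a jump subtracts at most $G\varepsilon^2$, and a push subtracts at most 1. There are at most $(n-1)(k+1)$ jumps in the first $t$ days. Since the total is at most $\Lambda$, there are $O(k/\varepsilon)+O_\varepsilon(\Lambda+1)$ dips. This proves $\varepsilon^2t=E$.

Finally, by (6), $x_s(e_j)=G-O(\varepsilon^2)$ when stock $j$ jumps, and $x_s(e_j)=O(\varepsilon)$ on all other days. Also $x_s(e_1)=O(\varepsilon)$ on every day. So the two sums differ from $kf(G)$ and $0$ by $O(\varepsilon^2t)$. □

*Proof.* **(Lemma 5)** Let $v_j=e_j-e_1$. Since $v_j=(e_j-p_s)-(e_1-p_s)$ for every $s$, Minkowski's inequality gives

$$\sqrt{v_j^\top K_tv_j}\le\sqrt{2P_t(e_j)}+\sqrt{2P_t(e_1)}. \tag{7}$$

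Run $\mathcal M_\varepsilon$ for $\lfloor T/\log T\rfloor$ days, and suppose that day $t$ is the $k$-th jump of stock $j$. For $0\le y\le1/2$, the point $p_t+yv_j$ has all coordinates at least $\varepsilon^2/2$. The Hessian of $R$ is $O_\varepsilon(1)$ at such points. By (7) and the hypothesis, the second derivative of $y\mapsto F_t(p_t+yv_j)$ is at most

$$a_k=(2\kappa+O(\sqrt\varepsilon))k+O_\varepsilon(\log T),$$

and we may take $a_k\ge2G$.

The point $p_t$ is an interior minimizer of $F_{t-1}$. So the first derivative at $y=0$ is $-g$, where $g=\nabla_t\cdot v_j=G-O(\varepsilon^2)$. Choosing $y=g/a_k$ gives

$$d_t\ge\frac{g^2}{2a_k}.$$

Since $\varepsilon^2t=E$, each stock $j\ge2$ jumps $T^{1-o(1)}$ times. Summing over $j$ and $k$,

$$\sum_td_t\ge\Big(\frac{(n-1)G^2}{4\kappa}-O(\sqrt\varepsilon)-o(1)\Big)\log T. \tag{8}$$

Now steer to within $T^{-1/2}$ of $b$ with pushes of size $\varepsilon$. By (4), this ends on a day $t'=o(T)$. Lemma 3 and (7) show that $K_{t'}$ has norm $O(T)$ as a form on $V$. Since $p_{t'+1}$ is an interior minimizer within $T^{-1/2}$ of $b$, we get $D_{t'}(b)=O_\varepsilon(1)$.

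Every day so far has $0\le x_t(b)\le2\varepsilon$, so $\log(1+x_t(b))\ge(1-\varepsilon)x_t(b)$. By (2),

$$\Lambda\ge(1-\varepsilon)\sum_{t\le t'}x_t(b)\ge(1-\varepsilon)\Big(\sum_{t\le t'}d_t-O_\varepsilon(1)\Big).$$

Apply (8), let $T\to\infty$, and then let $\varepsilon\to0$. □

## 4. Other Newton Methods

### 4.1. Arbitrary Curvature

ONS always uses the same multiple of the Hessian. One might hope to do better by adapting the multiple to the history, by using matrices of higher rank, or by adding a barrier. None of these improves the leading term.

**Theorem 6.** *Fix $n$ and $\alpha\in(0,1)$. Let $R$ be independent of $T$, and finite and $C^2$ on the interior of $S$. Every Newton method with regularizer $R$ has*

$$\Lambda\ge\Big(\frac{(n-1)\gamma^*}{2}-o(1)\Big)\log T.$$

*ONS with $\delta=1$ and $\beta=1/\gamma^*$ attains this bound.*

*Proof.* It suffices to consider horizons with $\Lambda\le(n-1)\gamma^*\log T$. For large $T$ and $t\le T/\log T$, Lemma 3 with $\zeta=\varepsilon^2$ gives $P_t\le\Psi_t+E$ in $\mathcal M_\varepsilon$. By Lemma 4, we may apply Lemma 5 with $\kappa=\psi(G)$, and $G^2/(4\psi(G))=\gamma^*/2$. The last assertion is Part 3 of Theorem 1. □

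Thus the best of these methods pays exactly a factor $\gamma^*$ over the leading term of Cover and Ordentlich (1996).

### 4.2. Junk Bonds

For $\alpha=0$, Agarwal et al. state a bound of $O(n^{1.25}\sqrt{T\log(nT)})$ for a smoothed ONS. We now find the best exponent of $T$ for Newton methods. Here the regularizer may depend on $T$ and $\alpha$, and it need not be smooth or finite on the interior.

**Theorem 7.**

1. *Let $T\ge2$, $\lambda=9+(T/\log T)^{1/3}$ and $M_t=\max_j\nabla_t(j)$. The Newton method with $R(u)=-\lambda\sum_j\log u(j)$ and $H_t=\nabla_t\nabla_t^\top/M_t$ satisfies, with an absolute implied constant,*
$$\Lambda_T(0)=O\big(n\,T^{1/3}\log^{2/3}T\big).$$
2. *For each $n\ge2$ there is $c>0$ such that every Newton method satisfies*
$$\Lambda_T(\alpha)\ge c\,\min\{1/\alpha,\ T^{1/3}\}$$
*whenever this minimum is at least $1/c$. In particular, $\Lambda_T(0)=\Omega(T^{1/3})$.*

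The combination of a logarithmic barrier with quadratic models is due to Luo et al. (2018).

*Proof.* **Part 1.** We have $M_t\ge1$ and $1+x_t(u)\le M_t$. So (1) gives $B_t(u)=x_t(u)^2/(2M_t)\le\psi(x_t(u))$. Replacing a comparator $u$ by $u'=(1-\frac1T)u+\frac1{nT}\mathbf 1$ costs at most 2, and $D_0(u')\le\lambda n\log T$. By (3),

$$\mathrm{Regret}_T(u)\le2+\lambda n\log T+\sum_td_t. \tag{9}$$

The portfolio $p_t$ is interior. Let $Q_t=K_t+\frac\lambda4\mathrm{diag}(p_t)^{-2}$. On the set $U=\{u\in S:u\le2p_t\}$ the Hessian of $F_t$ dominates $Q_t$, so

$$F_t(p_t+v)-F_t(p_t)\ge-\nabla_t\cdot v+\tfrac12v^\top Q_tv\qquad\text{for }p_t+v\in U.$$

If in addition $v(j)=p_t(j)$ for some $j$, the right side is at least $-1+\lambda/8>0$. By convexity, the minimizer of $F_t$ therefore lies in $U$. Hence

$$d_t\le\tfrac12\nabla_t^\top Q_t^{-1}\nabla_t\le\frac2\lambda\sum_j\big(p_t(j)\nabla_t(j)\big)^2\le\frac2\lambda. \tag{10}$$

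Call day $t$ *calm* if $M_t\le\lambda$. On calm days put $y_t=\nabla_t/\sqrt{M_t}$. Then $\|y_t\|^2\le n\lambda$ and $d_t\le\frac\lambda2y_t^\top Q_t^{-1}y_t$. Also $Q_t\succeq\frac\lambda4I+\sum y_sy_s^\top$, where the sum is over calm days $s\le t$. By (5), calm days contribute at most $\frac{\lambda n}2\log(1+4T)$ to $\sum_td_t$.

To count the other days, sum (2) at the uniform portfolio $\bar u$, where $D_0$ vanishes:

$$\sum_t\big[x_t(\bar u)-B_t(\bar u)\big]\le\sum_td_t\le T/4.$$

For $M\ge1$ and $-1\le x\le M$ we have $x-x^2/(2M)\ge x/2-1$. Since $x_t(\bar u)\ge M_t/n-1$, it follows that $\sum_tM_t\le4nT$. So at most $4nT/\lambda$ days are not calm, and by (10) they contribute at most $8nT/\lambda^2$. Substituting both contributions in (9) proves Part 1.

**Part 2.** Let $\sigma=\max\{\alpha,T^{-1/3}\}$. We take $\sigma$ sufficiently small in terms of $n$, and we may assume $\Lambda\le1/\sigma$. All constants below depend only on $n$, and all pushes have size $1/4$. Summing (2) shows that for $t\le t'$ and $u'=p_{t'+1}$,

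$$D_t(u')\le\sum_{s=t+1}^{t'}x_s(u'). \tag{11}$$

We first show that a method with small regret cannot be very stiff, either through its models or through its regularizer.

**Claim 1.** *There is $c_1>0$ such that, on every market, $v^\top K_tv\le32n^2T\|v\|^2$ for all $v\in V$ and all $t\le N=\lfloor c_1T\rfloor$.*

*Proof.* Let $v$ be a top unit eigenvector of the form $K_t$ restricted to $V$. One of the two points $u=\bar u\pm v/(2n)$ satisfies $|v\cdot(u-p_{t+1})|\ge1/(2n)$. Its coordinates are at least $1/(2n)$, so $\mathrm{Regret}_t(u)\ge-t\log(2n)$.

Steer to within $1/(4n)$ of $u$. For small $c_1$, (4) shows that this ends before day $T$, at a portfolio $u'$ with $|v\cdot(u'-p_{t+1})|\ge1/(4n)$. The function $F_t$ is a convex function plus a quadratic with Hessian $K_t$, and it is minimized at $p_{t+1}$. Together with (11), this gives

$$\frac{v^\top K_tv}{32n^2}\le\tfrac12(u'-p_{t+1})^\top K_t(u'-p_{t+1})\le D_t(u')\le T.\qquad\square$$

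**Claim 2.** *There is $b\in S$ with $b(2)\le5\sigma$ such that the ball of radius $\sigma/2$ about $b$ lies in $S$ and $R$ is finite on it. Moreover, for $p\in S$ and $w\in V$ with $\|p-b\|+\|w\|\le\sigma/2$,*

$$R(p+w)+R(p-w)-2R(p)\le136\,T\big(\|p-b\|^2+\|w\|^2\big).$$

*Proof.* Let $b_0\in S$ have $b_0(j)=4\sigma$ for all $j\ge2$. Starting on day 1, steer to within $\sigma$ of $b_0$. This takes $t\le8\Lambda/\sigma$ days.

Take any $u$ with $\|u-b_0\|\le3\sigma$. Each of these days has $x_s(u)\ge-\sigma$, so $\mathrm{Regret}_t(u)\ge-2\sigma t\ge-16\Lambda$. Continue by steering to a portfolio $u'$ within $\sigma$ of $u$. The two stages take at most $144/\sigma^2<T-1$ days. During the second stage,

$$x_s(u')\le x_s(u)+\sigma/4\le2x_s(u)\le4\log(1+x_s(u)),$$

and these logarithms sum to at most $17\Lambda$. By (11), $D_t(u')\le68\Lambda$.

So the closed convex set $\{D_t\le68\Lambda\}$ comes within $\sigma$ of every point of the ball of radius $3\sigma$ about $b_0$. By the separation theorem it contains the concentric ball of radius $2\sigma$. Hence $D_t$ is continuous, with values in $[0,68/\sigma]$, on the concentric closed ball $W$ of radius $3\sigma/2$.

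We now touch $D_t$ from above with a paraboloid, a standard device from the Alexandrov–Bakelman–Pucci method. Let $b$ maximize $D_t(u)-68T\|u-b_0\|^2$ over $W$. Comparison with $b_0$ gives $\|b-b_0\|^2\le1/(\sigma T)\le\sigma^2$. So $b(2)\le5\sigma$, and $W$ contains the ball of radius $\sigma/2$ about $b$.

Maximality gives an affine function $\ell$ with $\ell(b)=D_t(b)$ and $D_t(u)\le\ell(u)+68T\|u-b\|^2$ on $W$. Since $b$ is interior to $W$, convexity then forces $D_t\ge\ell$. These two bounds give the stated inequality with $D_t$ in place of $R$. It also holds for $R$, because $D_t-R$ is a convex quadratic. □

We now start a new market. Let $\tau=c_2/(\sigma T)\le c_2\sigma^2$ for a small constant $c_2>0$. On each day $t\le N$, push toward $b$ if $\|p_t-b\|>\tau$. Otherwise let stock 2 jump, with $r_t=\sigma\mathbf 1+(1-\sigma)e_2$.

On a jump day $p_t(2)\le6\sigma$. Hence $x_t(u)=g\,(u(2)-p_t(2))$ with $1/(8\sigma)\le g\le1/\sigma$. In particular $|x_t(b)|\le\tau/\sigma$.

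The function $F_{t-1}+B_t$ is minimized at $p_t$. So its increase from $p_t$ to $p_t+w$ is at most its second difference with step $w$. By Claims 1 and 2, for $\|w\|\le60\tau$,

$$D_{t-1}(p_t+w)+B_t(p_t+w)=O(T\tau^2)\le\tau/\sigma,$$

provided $c_2$ is small enough. Take $w=b-p_t$, and then $w=40\tau(e_2-e_1)$, for which $x_t(p_t+w)\ge5\tau/\sigma$. Using (2) for the second choice, we find that every jump day satisfies

$$D_{t-1}(b)\le\tau/\sigma,\qquad d_t\ge4\tau/\sigma. \tag{12}$$

Let $J$ be the number of jumps, and let $Y$ be the sum of $x_t(b)$ over all pushes. Each push contributes at least $\tau/4$, so $Y\ge(N-J)\tau/4$. Next, sum (2) at $u=b$ over the days before the last jump. By (12) and $|x_t(b)|\le\tau/\sigma$ on jump days,

$$Y\ge(3J-4)\,\tau/\sigma. \tag{13}$$

This also holds if $J=0$. Whether $J\le N/2$ or $J>N/2$, we conclude that $Y\ge N\tau/8$.

Finally, $\log(1+x_t(b))$ is at least $\frac34x_t(b)$ on a push, and at least $-\frac32\tau/\sigma$ on a jump. Using (13),

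$$\Lambda\ge\frac34Y-\frac{3J\tau}{2\sigma}\ge\frac Y4-\frac{2\tau}\sigma\ge\frac{N\tau}{32}-2c_2\sigma=\Omega(1/\sigma).\qquad\square$$

## 5. Conclusions

On markets of variability $\alpha$, ONS is universal exactly when $\delta(1+1/\beta)\ge1+\gamma^*$. At equality it has the best leading constant of any Newton method with a fixed smooth regularizer. On unrestricted markets the best exponent for Newton methods is $1/3$, so logarithmic regret requires more than adding up quadratic models.

Our statements about $\beta=1$ and $\delta=1/8$ concern the algorithm and parameters as published. We have not examined the original code or run experiments. The contrarian update suggests that the reported gains came from mean reversion in the data, which could be tested by repeating the experiments with both signs of $\gamma$.

We leave open the factor $\log^{2/3}T$ and the dependence on $n$ in Theorem 7. We have also not treated the variant of Hazan et al. (2007) that takes each step from the previously projected point.
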